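\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\dia}{\diamondsuit}
\newcommand{\Kmodel}{\mathcal{M}}
\newcommand{\hybridIB}{\mathbf{IB(@)}}
\newcommand{\tableauIB}{\mathbf{TAB}_{\mathbf{IB}}}
\newcommand{\Drest}{(\mathcal{D})}
\newcommand{\Irest}{(\mathcal{I})}
\newcommand{\reflexivity}{\mathit{Ref}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\squaresym}{\square_{\mathit{sym}}}
\newcommand{\rep}[1]{\overline{#1}}

\begin{document}
\title{Completeness of a Tableau Calculus for Undirected Graphs without Bulldozing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tableaux for Undirected Graphs without Bulldozing}
\institute{}
\maketitle

\begin{abstract}
Undirected graphs are the irreflexive and symmetric Kripke frames. Nishimura and Takagi gave a terminating and complete tableau calculus for their hybrid logic. To prove completeness, they collapse an open branch to a model that may have loops, and then remove the loops by bulldozing. We give a simpler proof for the same calculus, with the symmetry rule read as it is used in their proof, that is, as applying to every negated diamond. The branch already contains enough worlds to avoid loops. We therefore define a single finite model, irreflexive and symmetric by definition, and verify it by a single induction. Proofs of termination and decidability are included.
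\end{abstract}

\section{Introduction}

\subsection*{Background}

In hybrid logic, special atoms called nominals name individual worlds, and the formula $@_i \varphi$ says that $\varphi$ holds at the world named $i$. Irreflexivity, which basic modal logic cannot define, is then expressed by $@_i \neg \dia i$. This makes it natural to study the hybrid logic $\hybridIB$ of irreflexive and symmetric frames, that is, of undirected graphs.

Building on work of Bolander and Blackburn \cite{bb2007,bb2009}, Nishimura and Takagi \cite{nt} introduced a tableau calculus $\tableauIB$ for this logic. Their main result is that $\tableauIB$ terminates and is complete \cite[Theorems 3 and 4]{nt}.

\subsection*{Motivation}

Most of the work in \cite{nt} goes into completeness, which is proved in two stages. The first stage builds a model from an open branch by merging \emph{twins}, nominals that carry the same subformulas and negated subformulas of the input. Merging two adjacent twins creates a loop. The second stage, \emph{bulldozing}, splits each looped world into two copies. One induction on formulas verifies the first model, another shows that the two copies agree, and a third compares the two models \cite[Lemmas 10, 12 and 13]{nt}.

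The second stage thus separates what the first has merged. Our aim is to dispense with both operations.

\subsection*{Results}

We prove that $\tableauIB$ terminates (Theorem~\ref{thm:term}) and is complete for undirected graphs (Theorem~\ref{thm:comp}), whatever the order in which its rules are applied. The countermodels are finite, and decidability follows (Corollary~\ref{cor:dec}). We take the symmetry rule in the form in which the completeness proof of \cite{nt} uses it. Read literally, the rule displayed there is too weak; Remark~\ref{rem:sym} gives a counterexample and shows what holds under that reading.

The idea is as follows. We identify two nominals only if the branch equates them with a nominal of the input. We join two \emph{distinct} worlds whenever one is a twin of some nominal and the other is a twin of a child of that nominal. The result is an undirected graph by definition. The only danger is that the child which should witness $\dia \psi$ at a world $w$ is $w$ itself. But then the child and its parent are twins, and \emph{the parent serves as the witness}.

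This observation replaces the identity urfathers, the intermediate model, the bulldozing construction and two of the three inductions of \cite{nt}. The simplification lies in the completeness proof. For termination we use the pigeonhole argument of \cite{bb2007,nt}, stated as a direct bound. No result from the literature is assumed.

\subsection*{Related Work}

The basic rules and the loop check come from \cite{bb2007,bb2009}. Our Lemmas~\ref{lem:shape}--\ref{lem:child} are versions of elementary facts in \cite{nt}, which we identify as we go and prove again. Bulldozing is due to Segerberg \cite{segerberg} and was adapted to nominals by Blackburn \cite{blackburn}. Nishimura \cite{nishimura} has since applied the two-stage method to ordered frames.

The closest precedent for our construction is the work of Kaminski and Smolka \cite{ks2008,ks2009} on difference and converse modalities; see also \cite{kss}. They distinguish nominals that are equal from nominals that merely carry the same formulas, and they complete a branch to a model by adding edges. We follow them on both points. Defining edges through equivalent endpoints is also familiar from the smallest filtration. What we add is the deletion of all loops, justified by the exchange of child and parent.

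Decidability is not new. Besides \cite{nt}, it was obtained by Takeuti and Sano \cite{ts}. Moreover, Horrocks, Kutz and Sattler \cite{hks} gave a different tableau algorithm for a much richer description logic with nominals and with symmetric and irreflexive roles.

\subsection*{Organization of the Paper}

Section~\ref{sec:prelim} fixes the semantics and the basic rules. Section~\ref{sec:calc} defines $\tableauIB$, Section~\ref{sec:term} treats termination, and Section~\ref{sec:comp} contains the new completeness proof. Section~\ref{sec:concl} comments on the scope of the method.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Kripke Semantics of Hybrid Logic}

\begin{definition}[language]
Fix disjoint countably infinite sets $\Prop$ of \emph{propositional variables} and $\Nom$ of \emph{nominals}. \emph{Formulas} are given by
\[
  \varphi ::= p \mid i \mid \neg \varphi \mid \varphi \land \varphi \mid \dia \varphi \mid @_i \varphi
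  \qquad (p \in \Prop,\ i \in \Nom),
\]
and $\square \varphi$ stands for $\neg \dia \neg \varphi$.
\end{definition}

\begin{definition}[semantics]
A \emph{model} $\Kmodel = (W, R, V)$ consists of a non-empty set $W$, a relation $R \subseteq W \times W$, and a map $V \colon \Prop \cup \Nom \to \mathcal{P}(W)$ sending every nominal to a singleton. The Boolean connectives have their usual meaning, and
\begin{align*}
  \Kmodel, w \models x &\iff w \in V(x), \text{ for } x \in \Prop \cup \Nom; \\
  \Kmodel, w \models \dia \varphi &\iff \Kmodel, v \models \varphi \text{ for some } v \text{ with } w R v; \\
  \Kmodel, w \models @_i \varphi &\iff \Kmodel, v \models \varphi, \text{ where } V(i) = \{ v \}.
\end{align*}
If $R$ is irreflexive and symmetric, then $(W, R)$ is an \emph{orthoframe} and $\Kmodel$ is an \emph{orthomodel}. We write $\hybridIB$ for the set of formulas true at every world of every orthomodel.
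\end{definition}

\subsection{Basic Tableau Rules}

\begin{definition}[tableau]
A \emph{tableau} is a tree of formulas grown from a \emph{root formula} $@_{i_0} \varphi_0$, where $i_0$ does not occur in $\varphi_0$. A rule whose premises lie on a branch extends that branch by its conclusions. As usual, no formula is written twice on a branch, and a rule is applicable only if each resulting branch gains a formula.

A branch is \emph{closed} if it contains a pair $@_i \varphi$, $@_i \neg \varphi$, and \emph{open} otherwise. Closed branches are not extended. An open branch is \emph{saturated} if no rule is applicable to it. A tableau is \emph{closed} if all its branches are closed, and \emph{finished} if each of them is closed or saturated.
\end{definition}

\begin{definition}[basic rules]
\label{def:rules}
The basic rules are the following, where the vertical bar splits the branch in two.
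\begin{gather*}
  \frac{@_i \neg\neg \varphi}{@_i \varphi}\,[\neg\neg] \qquad
  \frac{@_i (\varphi \land \psi)}{@_i \varphi, \ @_i \psi}\,[\land] \qquad
  \frac{@_i \neg (\varphi \land \psi)}{@_i \neg \varphi \mid @_i \neg \psi}\,[\neg\land] \\[1.5ex]
  \frac{@_i @_j \varphi}{@_j \varphi}\,[@] \qquad
  \frac{@_i \neg @_j \varphi}{@_j \neg \varphi}\,[\neg @] \qquad
  \frac{@_i \varphi \quad @_i j}{@_j \varphi}\,[\Id] \\[1.5ex]
  \frac{@_i \dia \varphi}{@_i \dia j, \ @_j \varphi}\,[\dia] \qquad
  \frac{@_i \neg \dia \varphi \quad @_i \dia j}{@_j \neg \varphi}\,[\neg\dia]
\end{gather*}
The rule $[\dia]$ is applied at most once to each formula on a branch, and $j$ must be new to the branch. The conclusion $@_i \dia j$ of this rule is called an \emph{accessibility formula}. An accessibility formula may not be the premise of $[\dia]$ or the first premise of $[\Id]$.
\end{definition}

\section{Tableau Calculus for \texorpdfstring{$\hybridIB$}{IB(@)}}

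\subsection{The Calculus}
\label{sec:calc}

Let $\Theta$ be a branch with root formula $@_{i_0} \varphi_0$. The nominals in this formula are the \emph{root nominals}. Let $Q$ be the finite set consisting of the subformulas of $\varphi_0$ and their negations. A nominal introduced by $[\dia]$ does not occur in $\varphi_0$, so
\begin{equation}
  \label{eq:acc}
  \text{if } \varphi \in Q, \text{ then } @_i \varphi \text{ is not an accessibility formula.}
\end{equation}

\begin{definition}[twins, quasi-urfather]
For a nominal $i$ on $\Theta$, put
\[
  T(i) = \{ \varphi \in Q \mid @_i \varphi \in \Theta \}.
\]
Nominals $i$ and $j$, possibly equal, are \emph{twins} if $T(i) = T(j)$. We write $i \prec j$, and call $j$ a \emph{child} of $i$, if $@_i \dia j$ is an accessibility formula on $\Theta$. The \emph{ancestors} of $i$ are the nominals $k$ with $k \prec \dots \prec i$, together with $i$ itself. A nominal is a \emph{quasi-urfather} if no two distinct ancestors of it are twins.
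\end{definition}

\begin{definition}
The calculus $\tableauIB$ has the rules of Definition~\ref{def:rules} and the rules
\[
  \frac{@_i \neg \dia \varphi \quad @_j \dia i}{@_j \neg \varphi}\,[\squaresym] \qquad
  \frac{}{@_i i}\,[\reflexivity] \qquad
  \frac{}{@_i \neg \dia i}\,\Irest ,
\]
where in the last two $i$ is any nominal already on the branch. It is subject to the following restriction.
\begin{description}
  \item[$\Drest$] When $[\dia]$ is applied to $@_i \dia \varphi$, the nominal $i$ must be a quasi-urfather on the branch built so far.
\end{description}
A formula $\varphi$ is \emph{provable} if some tableau with root formula $@_{i_0} \neg \varphi$ is closed.
\end{definition}

The form of $[\squaresym]$ is discussed in Remark~\ref{rem:sym}.

\subsection{Termination}
\label{sec:term}

We begin by listing the formulas that can appear (cf.\ \cite[Lemma 1]{nt}).

\begin{lemma}
\label{lem:shape}
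Every formula $@_i \varphi$ on a branch is of one of the following kinds:
\begin{enumerate}[(a)]
  \item $\varphi \in Q$;
  \item $@_i \varphi$ is an accessibility formula;
  \item $\varphi$ is $k$, $\neg k$ or $\neg \dia k$ for a nominal $k$ on the branch.
\end{enumerate}
\end{lemma}
\begin{proof}
We follow the construction of the branch. The root formula is of kind (a). The rules $[\reflexivity]$ and $\Irest$ produce kind (c), and $[\Id]$ changes only the prefix of a formula of kind (a) or (c). For any other rule, consider its first premise, which cannot be of kind (b). If it is of kind (a), then so are the conclusions, apart from the accessibility formula produced by $[\dia]$. If it is of kind (c), then the rule is $[\neg\dia]$ or $[\squaresym]$, and the conclusion has the form $@_j \neg k$. \qed
\end{proof}

\begin{theorem}[termination]
\label{thm:term}
The size of a tableau in $\tableauIB$ is bounded in terms of its root formula. In particular, all branches are finite, and applying rules in any order for as long as possible yields a finished tableau.
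\end{theorem}
\begin{proof}
Let $n = |Q|$. Only $[\dia]$ introduces nominals, so the nominals on a branch form a forest under $\prec$ whose roots are the root nominals. By Lemma~\ref{lem:shape}, every premise of $[\dia]$ is of kind (a), so each nominal has at most $n$ children. At the moment when a nominal receives a child, $\Drest$ ensures that its ancestors carry pairwise different subsets of $Q$. Hence it has at most $2^n$ ancestors, and its ancestors never change.

The number of roots, the branching and the height of the forest are thus bounded, and so is the number of nominals. By Lemma~\ref{lem:shape}, this bounds the length of the branch. Finally, each node of a tableau has at most two successors. \qed
\end{proof}

\subsection{Completeness}
\label{sec:comp}

Fix an open saturated branch $\Theta$ with root formula $@_{i_0} \varphi_0$, and fix an enumeration of $\Nom$. All notions of Section~\ref{sec:calc} now refer to the whole of $\Theta$. For a nominal $i$ on $\Theta$, put
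\[
  \rep{i} =
  \begin{cases}
    \text{the first nominal belonging to } T(i) & \text{if there is one,} \\
    i & \text{otherwise.}
  \end{cases}
\]
This map makes the identifications that $\varphi_0$ requires, but never identifies a parent with its child. The two derivations that show this also occur in the proofs of \cite[Lemmas 8 and 11]{nt}.

\begin{lemma}
\label{lem:rep}
Let $a$, $i$ and $j$ be nominals on $\Theta$.
\begin{enumerate}[(i)]
  \item If $a \in T(i)$, then $T(a) = T(i)$ and $\rep{a} = \rep{i}$. Consequently, $T(\rep{i}) = T(i)$ always holds.
  \item If $i \prec j$, then $\rep{i} \neq \rep{j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $@_i i \in \Theta$ by $[\reflexivity]$ and $@_i a \in \Theta$ by assumption, so $[\Id]$ gives $@_a i \in \Theta$. By \eqref{eq:acc}, $[\Id]$ now carries members of $Q$ from $i$ to $a$ and from $a$ to $i$. Hence $T(a) = T(i)$. This set contains a nominal, so $\rep{a} = \rep{i}$.

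(ii) We have $@_i i \in \Theta$ by $[\reflexivity]$, and $@_j \neg i \in \Theta$ by $\Irest$ and $[\neg\dia]$. Also $@_i \rep{i}$ and $@_j \rep{j}$ are on $\Theta$, by definition or by $[\reflexivity]$. So $[\Id]$ puts $@_{\rep{i}}\, i$ and $@_{\rep{j}}\, \neg i$ on $\Theta$. Since $\Theta$ is open, $\rep{i} \neq \rep{j}$. \qed
\end{proof}

Let $N$ be the set of nominals on $\Theta$ that are twins of quasi-urfathers. The next lemma corresponds to \cite[Lemmas 5 and 6]{nt}.

\begin{lemma}
\label{lem:child}
The set $N$ contains every root nominal and every child of a quasi-urfather.
\end{lemma}
\begin{proof}
A root nominal is its own only ancestor, so it is a quasi-urfather. Let $j$ be a child of a quasi-urfather $i$. If $j$ is not itself a quasi-urfather, two distinct ancestors of $j$ are twins. They are not both ancestors of $i$, so one is $j$ and the other is an ancestor of $i$. The latter is a quasi-urfather, since its ancestors are among those of $i$. \qed
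\end{proof}

We can now define the countermodel.

\begin{definition}
The structure $\Kmodel^\Theta = (W, R, V)$ is given by
\begin{align*}
  W &= \{ \rep{i} \mid i \in N \}, \\
  R &= \bigl\{ (w, v) \in W^2 \bigm| w \neq v \text{ and } \{ T(w), T(v) \} = \{ T(i), T(j) \} \text{ for some } i \prec j \bigr\}, \\
  V(x) &= \{ w \in W \mid x \in T(w) \}
\end{align*}
for each variable or nominal $x$ occurring in $\varphi_0$. For all other $x$, put $V(x) = \{ \rep{i_0} \}$.
\end{definition}

By Lemma~\ref{lem:child}, $\rep{i_0} \in W$, and by Theorem~\ref{thm:term}, $W$ is finite. The relation $R$ is irreflexive and symmetric by definition. If $a$ is a nominal in $\varphi_0$, then $V(a) = \{ \rep{a} \}$. Indeed, $a \in N$ by Lemma~\ref{lem:child}, and $a \in T(a) = T(\rep{a})$ by $[\reflexivity]$; conversely, $a \in T(\rep{i}) = T(i)$ implies $\rep{i} = \rep{a}$ by Lemma~\ref{lem:rep}(i). Thus $\Kmodel^\Theta$ is a finite orthomodel. We write $w \models \varphi$ for $\Kmodel^\Theta, w \models \varphi$.

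\begin{lemma}[model existence lemma]
\label{lem:truth}
For every subformula $\varphi$ of $\varphi_0$ and every $w \in W$,
\[
  \varphi \in T(w) \implies w \models \varphi
  \qquad \text{and} \qquad
  \neg \varphi \in T(w) \implies w \not\models \varphi .
\]
\end{lemma}
\begin{proof}
We prove both claims by induction on the length of $\varphi$, using the saturation of $\Theta$ throughout.
\begin{description}
  \item[{$[\varphi \in \Prop \cup \Nom]$}] The first claim is the definition of $V$. The second follows because $\Theta$ is open.

  \item[{$[\varphi = \neg \psi]$}] The first claim is the second claim for $\psi$. If $\neg\neg\psi \in T(w)$, then $\psi \in T(w)$ by $[\neg\neg]$, so $w \models \psi$ and $w \not\models \varphi$.

  \item[{$[\varphi = \psi \land \chi]$}] If $\varphi \in T(w)$, then $[\land]$ puts both $\psi$ and $\chi$ in $T(w)$. If $\neg\varphi \in T(w)$, then $[\neg\land]$ puts $\neg\psi$ or $\neg\chi$ in $T(w)$. Apply the induction hypothesis at $w$.

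  \item[{$[\varphi = @_a \psi]$}] If $\varphi \in T(w)$, then $[@]$ puts $\psi$ in $T(a) = T(\rep{a})$. If $\neg\varphi \in T(w)$, then $[\neg @]$ puts $\neg\psi$ there. Apply the induction hypothesis at $\rep{a}$, the world named by $a$.

  \item[{$[\varphi = \dia \psi]$}] Let $\neg\dia\psi \in T(w)$ and $w R v$. There are a twin $i$ of $w$ and a twin $j$ of $v$ with $i \prec j$ or $j \prec i$. Then $@_i \neg\dia\psi \in \Theta$, and $[\neg\dia]$ or $[\squaresym]$, respectively, gives $\neg\psi \in T(j) = T(v)$. Hence $v \not\models \psi$. As $v$ was arbitrary, $w \not\models \dia\psi$.

  Now let $\dia\psi \in T(w)$. By the definition of $W$ and Lemma~\ref{lem:rep}(i), $w$ is a twin of a quasi-urfather $i$. By \eqref{eq:acc} and saturation, $[\dia]$ has been applied to $@_i \dia\psi$, so $i$ has a child $j$ with $\psi \in T(j)$. We have $i \in N$, and $j \in N$ by Lemma~\ref{lem:child}, so $\rep{i}, \rep{j} \in W$.
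  \begin{itemize}
    \item If $\rep{j} \neq w$, take $v = \rep{j}$.
    \item If $\rep{j} = w$, take $v = \rep{i}$. Then $v \neq w$ by Lemma~\ref{lem:rep}(ii), and $T(v) = T(i) = T(w) = T(j)$.
  \end{itemize}
  In both cases $v \neq w$, $T(w) = T(i)$ and $T(v) = T(j)$. Therefore $w R v$ and $\psi \in T(v)$. The induction hypothesis gives $v \models \psi$, so $w \models \dia\psi$. \qed
\end{description}
\end{proof}

\begin{theorem}[completeness]
\label{thm:comp}
If $\varphi$ is true at every world of every orthomodel, then $\varphi$ is provable in $\tableauIB$. In fact, every finished tableau with root formula $@_{i_0} \neg\varphi$ is closed.
\end{theorem}
\begin{proof}
A finished tableau with this root formula exists by Theorem~\ref{thm:term}. If such a tableau has an open branch $\Theta$, then $\neg\varphi \in T(i_0) = T(\rep{i_0})$. By Lemma~\ref{lem:truth}, $\varphi$ then fails at $\rep{i_0}$ in the finite orthomodel $\Kmodel^\Theta$. \qed
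\end{proof}

\begin{corollary}
\label{cor:dec}
The logic $\hybridIB$ is decidable, and every formula outside it fails in a finite orthomodel.
\end{corollary}
\begin{proof}
Given $\varphi$, compute a finished tableau with root formula $@_{i_0} \neg\varphi$. If it has an open branch, then $\varphi$ fails in a finite orthomodel, as just shown.

Conversely, let $\varphi$ fail at some world of an orthomodel. Interpreting $i_0$ as that world makes the root formula true. Each rule application preserves the existence of a branch whose formulas are all true in some orthomodel. For $[\dia]$, interpret the new nominal as a witness; for $[\squaresym]$, use symmetry; for $\Irest$, use irreflexivity; the other rules need only the definition of truth. Such a branch is open. Hence $\varphi \in \hybridIB$ exactly when the tableau is closed. \qed
\end{proof}

\begin{example}
Take $\varphi_0 = \dia\dia a \land @_a \square\dia\dia a$, the running example of \cite{nt}, and apply $[\dia]$ only when no other rule is applicable. We obtain $i_0 \prec i_1$, $i_1 \prec i_2$ and $i_1 \prec i_3$, where $\rep{i_2} = a$ and
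\[
  T(i_1) = T(i_3) = \{ \neg a,\ \dia a,\ \neg\neg\dia\dia a,\ \dia\dia a \}.
\]
The restriction $\Drest$ prevents $i_3$ from having children. The worlds are $i_0, i_1, i_3, a$, and any two distinct worlds are adjacent except $i_0$ and $a$. The formula $\dia\dia a$ at $i_3$ is witnessed by the parent $i_1$. In \cite{nt}, the same graph is reached by merging $i_1$ with $i_3$ and then splitting the merged world.
\end{example}

\begin{remark}
\label{rem:sym}
The symmetry rule displayed in \cite{nt} infers $@_j \varphi$ from $@_i \square\varphi$ and $@_j \dia i$. In the proof of \cite[Lemma 10]{nt}, it is applied to an arbitrary $@_i \neg\dia\psi$ to obtain $@_j \neg\psi$, and this is the rule we have stated. The distinction matters. If the displayed rule applies only to premises literally of the form $@_i \neg\dia\neg\varphi$, it never fires in a tableau for $\neg(p \land \dia\neg\dia p)$. That tableau stays open, although the formula belongs to $\hybridIB$.

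Our proofs also cover the literal rule. It is sound and respects Lemma~\ref{lem:shape}, so it can be added to $\tableauIB$ without affecting any argument. If it \emph{replaces} $[\squaresym]$, then Theorem~\ref{thm:term} is unchanged, and Theorem~\ref{thm:comp} holds for all formulas in which every $\dia$ is directly followed by $\neg$. Indeed, at the only use of $[\squaresym]$ in Lemma~\ref{lem:truth} we then have $\psi = \neg\chi$. The literal rule gives $\chi \in T(v)$, so $v \models \chi$ and $v \not\models \psi$. Any formula is brought to an equivalent one of this shape by writing $\dia\neg\neg$ for $\dia$.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:concl}

An open saturated branch of $\tableauIB$ describes a finite undirected graph directly. Where merging twins would create a loop, the branch supplies a parent and a child that can act as witnesses for each other, so no world has to be copied.

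Because it lets two twins see each other, the construction does not apply to the strict orders of \cite{nishimura}, where countermodels may have to be infinite. It would be interesting to know for which other frame conditions and additional operators it can replace bulldozing.

\end{document}
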